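# A short proof of the stochastic expansion of principal component projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the first-order expansion of the estimated projection onto the leading $J$ functional principal components. Eigenvalues may repeat, provided the $J$th exceeds the $(J+1)$th. The proof reads the remainder off two algebraic identities and bounds it by $8\|\hat C-C\|_{\mathcal S}^2/(\lambda_J-\lambda_{J+1})^2$ for every sample.

*Keywords:* Functional data analysis; Principal components; Repeated eigenvalues; Perturbation bounds

## 1. Introduction

Functional principal component analysis (FPCA) reduces a sample of curves to finitely many coordinates by projecting onto the leading eigenfunctions of the sample covariance operator. When population eigenvalues repeat, the individual eigenfunctions are not identifiable. The projection onto the first $J$ of them still is, as long as the gap $\delta_J=\lambda_J-\lambda_{J+1}$ is positive. Reimherr (2015) used this fact in functional regression, and Petrovich and Reimherr (2017, Theorem 3.1) gave a stochastic expansion of the estimated projection. This note gives a short proof of that expansion.

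Such expansions are usually derived in one of two ways. The first writes the projection as a contour integral and expands the resolvent (Kato, 1995; Dauxois et al., 1982; Koltchinskii and Lounici, 2016). The second starts from the eigenfunction equations and divides by differences between sample and population eigenvalues (Hall and Hosseini-Nasab, 2006; Jirak and Wahl, 2020). Both must first locate the sample eigenvalues, which calls for an eigenvalue perturbation bound and for separate treatment of large perturbations. The contour argument also leaves a factor $1+(\lambda_1-\lambda_J)/\delta_J$ in the remainder of Koltchinskii and Lounici (2016, Lemma 2).

The closest result to ours is Lemma 2 of Fan et al. (2019). For matrices, it bounds the remainder by $24\sqrt J\varepsilon^2$ when $\varepsilon=\|\hat C-C\|_{\mathrm{op}}/\delta_J\le 1/10$. Jirak and Wahl (2024) and Bae and Polonik (2026, Theorem 3.4) bound the remainder through weighted norms of the perturbation, which can be much smaller than the norms used here. These three papers also allow more general sets of eigenvalues than the leading $J$.

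Our proof combines two existing ideas. The first, from the density matrix perturbation theory of McWeeny (1962), is to work only with the facts that a spectral projection is idempotent and commutes with its operator. The second is the curvature inequality of Vu and Lei (2013, Lemma 4.2 and Corollary 4.1), which we rederive in one line from idempotence. Our contribution is the observation that together they bound the whole remainder at once. The argument needs no resolvents, no series expansion, no eigenvalue perturbation bound and no smallness condition, and it quotes no perturbation theorem. A small addition gives the bound $4\sqrt{2J}\,\varepsilon^2$ for all $\varepsilon$, with equality possible when $J=1$.

The text of Petrovich and Reimherr (2017) available to us breaks off inside their Theorem 3.1, just after the leading term $R_{J,N}$ is defined. We have therefore seen neither their remainder term nor their proof, and we take the conclusion to be the expansion of $\sqrt N(\hat P_J-P_J)$ around $R_{J,N}$. So that no strength is lost, we prove it as an inequality valid for every sample and every $J$ with $\delta_J>0$. We also show that its order cannot be improved using only the size of $\hat C-C$.

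## 2. Background

Let $X_1,\dots,X_N$ be identically distributed, square integrable random elements of a real separable Hilbert space $\mathcal H$, with covariance operator $C$ and sample covariance operator $\hat C$. Write $\mathcal S$ for the space of Hilbert–Schmidt operators, with inner product $\langle A,B\rangle=\operatorname{tr}(A^*B)$ and norm $\|\cdot\|_{\mathcal S}$. The operator norm is $\|\cdot\|_{\mathrm{op}}$, and $(x\otimes y)(h)=\langle y,h\rangle x$.

For $1\le J<\dim\mathcal H$, let $\lambda_1\ge\dots\ge\lambda_{J+1}$ be the largest eigenvalues of $C$, counted with multiplicity. Let $\{v_k\}$ be an orthonormal basis of $\mathcal H$ with $Cv_k=\lambda_kv_k$. Thus $\lambda_i\le\lambda_{J+1}$ for all $i>J$, and the order of these later eigenvalues plays no role. Define $\hat\lambda_k$ and $\hat v_k$ from $\hat C$ in the same way, with ties broken arbitrarily, and set

$$
P_J=\sum_{j=1}^J v_j\otimes v_j,\qquad \hat P_J=\sum_{j=1}^J\hat v_j\otimes\hat v_j,\qquad \delta_J=\lambda_J-\lambda_{J+1}.
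$$

For $A\in\mathcal S$ we write $A_{ij}=\langle A,v_i\otimes v_j\rangle=\langle Av_j,v_i\rangle$, so that $\|A\|_{\mathcal S}^2=\sum_{i,j}A_{ij}^2$. When $\delta_J>0$, the formula

$$
L_J(A)=\sum_{j=1}^J\sum_{i>J}\frac{\langle A,v_j\otimes v_i\rangle}{\lambda_j-\lambda_i}\,(v_j\otimes v_i+v_i\otimes v_j)
$$

defines a bounded linear map on $\mathcal S$, since every denominator is at least $\delta_J$.

## 3. Theoretical results

Put $Z_N=\sqrt N(\hat C-C)$. We use the two assumptions of Petrovich and Reimherr (2017).

**Assumption 3.1.** $\|Z_N\|_{\mathcal S}=O_p(1)$.

**Assumption 3.2.** $Z_N$ converges in distribution in $\mathcal S$ to a mean zero Gaussian element $Z$.

The first gives the expansion. The second implies the first and is needed only for asymptotic normality.

**Theorem 3.1.** *Suppose $\delta_J>0$ and let $R_{J,N}=L_J(Z_N)$. For every $N$ and every sample,*

$$
\big\|\sqrt N(\hat P_J-P_J)-R_{J,N}\big\|_{\mathcal S}\le\frac{8\,\|Z_N\|_{\mathcal S}^2}{\sqrt N\,\delta_J^2}.
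$$

*Hence, under Assumption 3.1,*

$$
\sqrt N(\hat P_J-P_J)=R_{J,N}+O_p\big(N^{-1/2}\delta_J^{-2}\big)
$$

*in $\mathcal S$, whether $J$ is fixed or depends on $N$.*

**Proof.** Drop the subscript $J$ and put $E=\hat C-C$, $D=\hat P-P$ and $W=D-L(E)$. These operators are self-adjoint, and $D$ has finite rank and trace zero. We must show that $\|W\|_{\mathcal S}\le8\|E\|_{\mathcal S}^2/\delta^2$.

Expanding $\hat P^2=\hat P$ and $\hat C\hat P=\hat P\hat C$, and using $P^2=P$ and $CP=PC$, gives

$$
D-PD-DP=D^2, \tag{1}
$$

$$
CD-DC-(PE-EP)=DE-ED. \tag{2}
$$

Both $C$ and $P$ are diagonal in the basis $\{v_k\}$, so these identities can be read entry by entry.

- If $i,j\le J$ or $i,j>J$, then (1) says $W_{ij}=D_{ij}=\mp(D^2)_{ij}$, with the minus sign in the first case.
- If exactly one of $i,j$ exceeds $J$, then (2) says $(\lambda_i-\lambda_j)W_{ij}=(DE-ED)_{ij}$, and $|\lambda_i-\lambda_j|\ge\delta$.

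Summing squares,

$$
\|W\|_{\mathcal S}^2\le\|D^2\|_{\mathcal S}^2+\delta^{-2}\|DE-ED\|_{\mathcal S}^2. \tag{3}
$$

It remains to bound $D$. Let $\mu=(\lambda_J+\lambda_{J+1})/2$. By $\operatorname{tr}D=0$ and the diagonal entries of (1),

$$
-\langle C,D\rangle=\sum_k(\mu-\lambda_k)D_{kk}=\sum_k|\mu-\lambda_k|\,(D^2)_{kk}\ge\frac\delta2\|D\|_{\mathcal S}^2. \tag{4}
$$

Exchanging the roles of $(C,P)$ and $(\hat C,\hat P)$, the same line gives $\langle\hat C,D\rangle\ge\frac12(\hat\lambda_J-\hat\lambda_{J+1})\|D\|_{\mathcal S}^2\ge0$. Adding the two inequalities,

$$
\frac\delta2\|D\|_{\mathcal S}^2\le\langle E,D\rangle, \tag{5}
$$

so $\|D\|_{\mathcal S}\le2\|E\|_{\mathcal S}/\delta$ by the Cauchy–Schwarz inequality. Now (3) yields

$$
\|W\|_{\mathcal S}\le\|D\|_{\mathcal S}^2+\frac2\delta\|D\|_{\mathcal S}\|E\|_{\mathcal S}\le\frac{8\|E\|_{\mathcal S}^2}{\delta^2}.\qquad\square
$$

**Corollary 3.1.** *Let Assumption 3.2 hold and fix $J$ with $\delta_J>0$. Then $\sqrt N(\hat P_J-P_J)$ converges in distribution in $\mathcal S$ to the mean zero Gaussian element $L_J(Z)$, and*

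$$
N\|\hat P_J-P_J\|_{\mathcal S}^2\xrightarrow{d}2\sum_{j=1}^J\sum_{i>J}\frac{\langle Z,v_j\otimes v_i\rangle^2}{(\lambda_j-\lambda_i)^2}.
$$

**Proof.** Since $L_J$ is bounded and linear, $R_{J,N}\xrightarrow{d}L_J(Z)$, and this limit is mean zero Gaussian. Theorem 3.1 and Slutsky's lemma give the first claim. The second follows from continuity of the norm. $\square$

The rest of this section is not needed for Theorem 3.1. The next result sharpens the constant. It also shows that, for fixed $J$, the expansion still holds when Assumption 3.1 is made only in the operator norm. The two facts about a pair of projections that open its proof are classical (see Avron et al., 1994).

**Proposition 3.1.** *If $\delta_J>0$, then for every $N$ and every sample,*

$$
\big\|\sqrt N(\hat P_J-P_J)-R_{J,N}\big\|_{\mathcal S}\le\frac{4\,\|Z_N\|_{\mathrm{op}}}{\sqrt N\,\delta_J^2}\,\min\big\{\|Z_N\|_{\mathcal S},\ \sqrt{2J}\,\|Z_N\|_{\mathrm{op}}\big\}.
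$$

**Proof.** Keep the notation of the proof of Theorem 3.1. By (1), $PD^2=-PDP=D^2P$. Also $D^3=D-\hat PP\hat P+P\hat PP$, so $\operatorname{tr}D^3=0$.

Multiplying (1) on the right by $D^2$ gives $D^3-PD^3-D^3P=D^4$. The derivation of (4) and (5) therefore applies with $(D^3,D^4)$ in place of $(D,D^2)$, and yields

$$
\frac\delta2\|D^2\|_{\mathcal S}^2\le\langle E,D^3\rangle=\frac12\langle DE+ED,D^2\rangle .
$$

Hence $\delta\|D^2\|_{\mathcal S}\le\|DE+ED\|_{\mathcal S}$. By (3) and the parallelogram law,

$$
\delta^2\|W\|_{\mathcal S}^2\le\|DE+ED\|_{\mathcal S}^2+\|DE-ED\|_{\mathcal S}^2=4\|ED\|_{\mathcal S}^2\le4\|E\|_{\mathrm{op}}^2\|D\|_{\mathcal S}^2 .
$$

Finally, $D$ has rank at most $2J$, so $\langle E,D\rangle\le\sqrt{2J}\,\|E\|_{\mathrm{op}}\|D\|_{\mathcal S}$. Thus (5) gives $\|D\|_{\mathcal S}\le2\delta^{-1}\min\{\|E\|_{\mathcal S},\sqrt{2J}\,\|E\|_{\mathrm{op}}\}$, and the claim follows. $\square$

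**Remark 3.1.** Both bounds hold with any positive compact operator $\hat C$ such that $\hat C-C\in\mathcal S$, since the proofs use nothing else. Within that class they are sharp in the following senses, for every $C$ and $J$ with $\delta_J>0$.

(a) *The order in Theorem 3.1 is attained whenever $\sqrt N\delta_J\ge1$.* Form $\hat C$ by rotating $v_J$ and $v_{J+1}$ through an angle $\theta$ in their plane, keeping all eigenvalues. Then

$$
E=\delta_JD,\qquad \|D\|_{\mathcal S}=\sqrt2\,|\sin\theta|,\qquad W=\sin^2\theta\,(v_{J+1}\otimes v_{J+1}-v_J\otimes v_J).
$$

The choice $\sin\theta=1/(\sqrt N\delta_J)$ gives $\|Z_N\|_{\mathcal S}=\sqrt2$ and $\sqrt N\|W\|_{\mathcal S}=\sqrt2\,N^{-1/2}\delta_J^{-2}$.

(b) *The constant 4 in Proposition 3.1 is attained.* Form $\hat C$ by replacing both $\lambda_J$ and $\lambda_{J+1}$ with their average, and break the tie by taking $\hat v_J=v_{J+1}$. Then $R_{J,N}=0$, $\|E\|_{\mathrm{op}}=\delta_J/2$ and $\|E\|_{\mathcal S}=\delta_J/\sqrt2$. Both sides of the inequality equal $\sqrt{2N}$.
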